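# Branching Particle Beliefs Characterize the Cost of Certifying Values in Fixed-Horizon POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle belief planners for partially observable Markov decision processes (POMDPs) are known to be accurate when a worst-case Rényi divergence is small. This leaves open what governs their accuracy on a given POMDP, and whether another sampling method could succeed where they fail. We address both questions for every finite-horizon POMDP with finitely many actions, bounded rewards, and an observation density.

We study a particle belief MDP in which every particle has $M$ children at each step. For deterministic transitions, it is the MDP of Lim et al. (2023) with $M$ particles. We show that its value, as a function of $M$, tracks the value of an explicit POMDP in which past states are disclosed once the evidence about them crosses a threshold.

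We then compare it with all *certifiers*: sampling algorithms whose upper confidence bound on the optimal value is valid for every POMDP. If any certifier, even one designed for the instance, reaches accuracy $\varepsilon$ with probability $1-\varepsilon$ in $n$ queries, then $M=\lceil n^2/2\varepsilon\rceil$ gives accuracy $4\varepsilon$. For fixed horizon $D$, action set, and small $\varepsilon$, one particle algorithm therefore matches every certifier to within $O(\varepsilon)$ using $O(n^{2D})$ queries. No algorithm improves this count by more than a factor of order $\log n$. For deterministic transitions, the cost of certification is the square root of the required number of particles, up to rescaling $\varepsilon$ and factors depending only on these fixed parameters.

## 1. Introduction

The partially observable Markov decision process (POMDP) models an agent that must act on noisy measurements of a hidden state. Large POMDPs are usually specified by a simulator and solved by sampling. In a fully observable MDP, sparse sampling estimates optimal values at a cost that is independent of the number of states (Kearns et al., 2002).

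Lim et al. (2023) extended this guarantee to POMDPs. They replace beliefs by weighted particle sets, which gives a particle belief MDP (PB-MDP) that any MDP solver can search. The number of particles they require depends on a bound $d_\infty^{\max}$ on the ratio between the posterior and prior densities of state trajectories.

This bound is far from necessary. It can be as large as the state space even when the problem is fully observable. It also says nothing about whether a failure of particles is a defect of the method or a property of the problem. Lim et al. observed that their benchmarks stop improving at very different particle numbers, and suggested that such a sweep might characterize the difficulty of a POMDP.

This paper proves a form of that suggestion. To each POMDP and accuracy $\varepsilon$ we attach three numbers:

- $N_\varepsilon$ is the number of queries that the best algorithm for this POMDP needs to certify its optimal value from above.
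- $M_\varepsilon$ is the width at which the value of a *branching* PB-MDP comes within $\varepsilon$ of the optimal value.
- $K_\varepsilon$ is the smallest evidence threshold at which disclosing hidden states is worth at most $\varepsilon$ to the agent. Its definition involves no algorithm.

For fixed horizon and action set, the three numbers are polynomially equivalent on every POMDP, up to constant factors in $\varepsilon$. In particular, **any value that can be certified by sampling can be computed with particles at polynomially related cost.** We also determine the best exponent with which a single algorithm can match all certifiers, and show that particles attain it.

The threshold $K_\varepsilon$ replaces $d_\infty^{\max}$ by a condition that is both necessary and sufficient. It never exceeds $\lceil d_\infty^{\max}\rceil$, and it equals one for fully observable problems. Branching matters as well: when transitions are random, the usual fixed-size PB-MDP can need arbitrarily many particles on problems with $K_\varepsilon=1$.

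The results have three restrictions:

1. The sweep we study is that of the PB-MDP's value. Lim et al. plot closed-loop return.
2. Competing algorithms must be valid on all POMDPs, and can sample transitions but not evaluate their densities.
3. Our algorithm certifies an upper bound. It is accurate whenever accuracy can be certified, but it does not itself detect that it is accurate.

Section 2 gives definitions and earlier work. Section 3 defines the branching PB-MDP. Section 4 introduces the disclosure POMDP and relates it to the sweep (Theorem 1). Section 5 compares particles with arbitrary algorithms (Theorems 2–4), and Section 6 gives examples.

## 2. Background and Related Work

### 2.1 POMDPs

A POMDP $\mathbf P$ has standard Borel state and observation spaces $S$ and $O$, an action set $A$, an initial belief $b_0$, a transition kernel $\mathcal T$, an observation model $\mathcal Z$, and a reward $R$. We assume the following throughout.

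(i) There are $D\ge2$ decisions $a_0,\dots,a_{D-1}$, and $2\le|A|<\infty$.

(ii) The state records the time, so $S$ is divided into layers $S_0,\dots,S_{D-1}$.

(iii) For $t\ge 1$, the observation $o_t$ has a density $\mathcal Z(o_t\mid a_{t-1},s_t)$ with respect to a fixed $\sigma$-finite measure.

(iv) Rewards are nonnegative and include any discount. Their suprema $\rho_t$ over $S_t\times A$ satisfy $\sum_t\rho_t\le1$.

Policies depend on the history $h_t=(a_0,o_1,\dots,a_{t-1},o_t)$. We fix the first action $a_0$ and write $Q^*=Q^*(b_0,a_0)$. All other values below use the same first action.

An *open-loop* run uses a fixed action sequence. Under any policy, including one informed about current or past states, the probability of a set of trajectories is at most the sum of its probabilities over the open-loop runs. There are at most $|A|^D$ such runs.

### 2.2 Certified Planning

A *query* is one of the following:

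- a draw from $b_0$;
- a call to the generative model $(s',o,r)\leftarrow G(s,a)$ at any state and action, where only $r$ is returned in the last layer;
- an evaluation of $\mathcal Z$ at any argument.

**Definition 1 (Certification Cost).** A *$\delta$-valid certifier* is a randomized query algorithm that, on every POMDP over the given spaces, outputs a number $U<Q^*$ with probability at most $\delta$. The cost $N_\varepsilon$ of $\mathbf P$ is the least positive integer $n$ for which some $\varepsilon$-valid certifier, run on $\mathbf P$, stops within $n$ queries with $U\le Q^*+\varepsilon$ with probability at least $1-\varepsilon$.

The certifier may contain a complete description of $\mathbf P$, and its computation is free. It must remain valid if the simulator turns out to implement another POMDP.

An upper bound is what a planner needs in order to discard an action in favor of an alternative of known value. Requiring a lower bound as well would add only $O(D\varepsilon^{-2}\log(2/\varepsilon))$ queries, since the certifier can roll out an optimal policy of $\mathbf P$. Thus $N_\varepsilon$ also measures the instance-wise cost of estimating $Q^*$ with a confidence guarantee.

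### 2.3 Theoretical Analysis of Particle-based POMDP Algorithms

Likelihood weighting is central to continuous-observation planners such as POMCPOW and PFT-DPW (Sunberg & Kochenderfer, 2018). Lim et al. (2020) analyzed a weighted sparse sampling algorithm, and Lim et al. (2023) proved the general PB-MDP bound from which we start.

Later work treats finite-time tree search (Kong & Indelman, 2026), risk-averse objectives (Pariente & Indelman, 2026), and robust models (Caduri Kalif & Indelman, 2026). Other analyses use linear dynamics (Du et al., 2021) or mixing conditions (Tan & Xu, 2026). Barenboim and Indelman (2023) compute deterministic certificates from explicit discrete models. To our knowledge, none of this work characterizes particle approximation on each individual POMDP or compares it with every other algorithm on that POMDP.

We use sparse sampling (Kearns et al., 2002) in its finite-horizon form. In any MDP with returns in $[0,1]$, it estimates the optimal value to within $\varepsilon$, with probability $1-\delta$, from $(|A|D\varepsilon^{-1}\log(2/\delta))^{O(D)}$ generative calls.

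### 2.4 Related Techniques

Several ingredients come from other fields.

- Optimism and monotonicity of sampled optimization problems are classical (Mak et al., 1999; Shapiro, 2003), as are upper bounds from extra information (Brown et al., 2010).
- Hiding the true trajectory among particles is the construction behind conditional sequential Monte Carlo (Andrieu et al., 2010).
- Theorem 1 adapts threshold decoding (Shannon, 1957) and soft covering (Han & Verdú, 1993; Cuff, 2013) to an agent that acts on the random codebook. Related thresholds occur in importance sampling (Chatterjee & Diaconis, 2018) and hierarchical random energy models (Derrida, 1985).
- Theorem 2 replaces a distribution by about $n^2$ samples from it. This device comes from distribution-free inference (Barber, 2020). Lee and Barber (2021) found a matching square-root threshold for regression.

## 3. Branching Particle Belief MDPs

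**Definition 2 (Branching PB-MDP).** For a width $M\ge1$, a state at time $t$ is a list $\bar b=\{(s_i,w_i)\}$ of $M^{t+1}$ particles whose weights sum to one. The initial list consists of $M$ independent draws from $b_0$ with equal weights. The reward is $\sum_i w_iR(s_i,a)$, and transitions follow Algorithm 1. We write $Q_M$ for the optimal value, averaged over the initial list.

> **Algorithm 1:** BranchPF$(\bar b,a)$
>
> 1. For every particle $i$ and every $c=1,\dots,M$, draw $(s_{ic},o_{ic},r_i)\leftarrow G(s_i,a)$.
> 2. Select one pair $(i,c)$ with probability $w_i/M$, and set $o\leftarrow o_{ic}$.
> 3. Give each child $s_{ic}$ a weight proportional to $w_i\,\mathcal Z(o\mid a,s_{ic})$.
> 4. Return the weighted children and the reward $\sum_iw_ir_i$.

One call uses at most $2M^D$ queries. If $\mathcal T$ is deterministic, the children of a particle coincide and can be merged. The result is exactly the PB-MDP of Lim et al. (2023) with $M$ particles.

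**Lemma 1 (Planted Tree).** *For every $M$, we have $Q^*\le Q_{M+1}\le Q_M$.*

*Proof.* Show a growing tree to an agent in the real POMDP. Its root has depth $-1$. The root's children are the true $s_0$, placed at a uniformly random position, and $M-1$ independent draws from $b_0$. After each action, every leaf receives $M$ children drawn independently from $\mathcal T$, except that a uniformly random child of the true leaf is the true next state. The agent sees the states in the tree but not which nodes are true. We call the other nodes *decoys*.

Equivalently, all children are drawn first and the true path then moves to a uniformly random child. By induction and Bayes' rule, the posterior of the true leaf is the weight vector of Algorithm 1, and the weighted leaves evolve by that algorithm. Hence $Q_M$ is the optimal value of this agent.

The agent can ignore the tree, so $Q_M\ge Q^*$. It can also build a tree of width $M+1$ by inserting its own decoys at random positions, so $Q_M\ge Q_{M+1}$. ∎

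We call $M\mapsto Q_M$ the *particle sweep*, and define
$$M_\varepsilon=\min\{M: Q_M\le Q^*+\varepsilon\}.$$

## 4. The Disclosure POMDP

By Lemma 1, the error of the particle approximation is the value of the information that the tree leaks. This section identifies that information.

### 4.1 Definition

Fix a history $h_t$ and a depth $-1\le j\le t$. Let $X_0,X_1,\dots$ be the open-loop state process under the actions of $h_t$, and define
$$L_t(s_{0:j})=\mathbb E\Big[\prod_{i=1}^t\mathcal Z(o_i\mid a_{i-1},X_i)\;\Big|\;X_{0:j}=s_{0:j}\Big].$$
For $j=-1$ the prefix is empty. The function $L_t(s_{0:j})$ is the density of the observations given the prefix, so it is almost surely positive and finite on the real trajectory. For a tree node $v$, we write $L_t(v)$ for its value on the path to $v$.

**Definition 3 (Disclosure POMDP).** Let $K\ge1$ be an integer. The *score* of $s_{0:j}$ at time $t$ is $K^{-(j+1)}L_t(s_{0:j})$. Set $J_{-1}=-1$, and let $J_t$ be the smallest $j\in\{J_{t-1},\dots,t\}$ that maximizes the score along the true trajectory. Before choosing $a_t$, the agent is told $s_{0:J_t}$. We write $Q^{[K]}$ for its optimal value, and define
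$$K_\varepsilon=\min\{K:Q^{[K]}\le Q^*+\varepsilon\}.$$

In words, a block of past states is disclosed when the observations carry more than $\log K$ nats of evidence per state about it. The rule always uses the likelihoods of $\mathbf P$, including when we later apply it in another POMDP.

The information state $\omega_t=(h_t,s_{0:J_t})$ determines all earlier disclosures, because restricting the earlier maximizations to depths at most $J_t$ does not change them. Ordinary dynamic programming therefore applies to $\omega_t$. Note also that $J_0=-1$.

As $K\to\infty$, the probability of any disclosure tends to zero in every open-loop run, and hence uniformly over policies. So $K_\varepsilon$ is finite for every $\varepsilon>0$.

### 4.2 Theoretical Analysis

**Theorem 1 (The Sweep Tracks the Value of Disclosure).** *Let $0<\varepsilon<1$ and $\Gamma=8D^4\varepsilon^{-2}\ln(2D|A|^D/\varepsilon)$. Under (i)–(iv), for all positive integers $M$ and $K$:*

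*(a) $Q_M\ge Q^{[K]}-2D^2M/K$.*

*(b) If $M\ge\Gamma K$, then $Q_M\le Q^{[K]}+\varepsilon$.*

*In particular, $K_{2\varepsilon}\le\lceil 2D^2M_\varepsilon/\varepsilon\rceil$ and $M_{2\varepsilon}\le\lceil\Gamma K_\varepsilon\rceil$.*

On a logarithmic axis, the two curves therefore agree to within $\varepsilon$ after a horizontal shift of $O(\log(D\log(2|A|)/\varepsilon))$. The shift does not depend on the states, observations, or dynamics.

*Proof of (a).* We may assume $K\ge2M$, since otherwise the claim is trivial. Run an optimal policy $\pi$ of the disclosure POMDP, and grow the planted tree alongside it. The policy does not look at the tree. Given the real trajectory, the decoys therefore follow the open-loop process for the realized actions.

Let $v$ be a decoy of depth $j\le t$ whose deepest true ancestor has depth $k$. The conditional mean of $L_t(v)$ is $L_t(s_{0:k})$. By Markov's inequality, $v$ outscores that ancestor with probability at most $K^{-(j-k)}$. There are at most $M^{j-k}$ such decoys. Summing over $t$, $k$ and $j$, the probability that any decoy ever outscores its deepest true ancestor is at most
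$$D^2\sum_{i\ge1}(M/K)^i\le 2D^2M/K.$$

Outside this event, the disclosures can be read from the tree. Suppose the true node $u$ of depth $J_{t-1}$ is known. Call a strict descendant of $u$ a *record* if it strictly outscores all of its ancestors from $u$ onward. No decoy is a record. The deepest record is thus the true node of depth $J_t$, and if there is no record then $J_t=J_{t-1}$.

The agent of Lemma 1 can decode in this way and follow $\pi$. Its run coincides with that of $\pi$ outside the exceptional event, which proves (a). ∎

Part (b) says that the tree leaks almost nothing else. We replace the true transitions by sampled ones, one level at a time. Until a level is disclosed, each of its nodes carries only a small share of the likelihood, and this gives concentration uniformly over policies. Once the level is disclosed, it no longer matters how it was sampled. Appendix A contains the proof.

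## 5. Guarantees Against All Sampling Algorithms

### 5.1 No Certificate Beats the Sweep

**Theorem 2 (Certificate Lower Bound).** *Let $\mathbf P$ satisfy (i)–(iv) and let $q\ge0$. Suppose a $\delta$-valid certifier, run on $\mathbf P$, stops within $n$ queries with $U\le q$ with probability at least $1-\delta'$. Then for every $M$,*
$$Q_M\le q+\delta+\delta'+\frac{n^2}{2M}.$$

*Proof.* We may assume $n\le M$. We construct a random POMDP $\mathbf P'$ with the same $\mathcal Z$ and $R$, one layer at a time.

- Its initial belief is uniform on a list of $M$ independent draws from $b_0$.
- For each of the finitely many states $s$ reachable in the current layer, and each action $a$, draw a list of $M$ independent samples from $\mathcal T(\cdot\mid s,a)$. The new transition is uniform on this list.
- Unreachable states keep their original transitions.

**Step 1: $\mathbf P'$ is hard to distinguish from $\mathbf P$.** A query to a list selects a uniformly random index. Modify the oracle so that it selects uniformly among the indices of that list not yet used. For $n$ queries, the two oracles can be coupled to agree except with probability $n^2/2M$.

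In the modified oracle, condition on all lists before the last layer. The lists of the last layer have independent entries, each used at most once. We can therefore replace them by the true kernel without changing the law of the transcript. Repeating this backward through the layers gives the oracle of $\mathbf P$.

Averaged over $\mathbf P'$, the certifier thus outputs $U\le q$ with probability at least $1-\delta'-n^2/2M$. It is valid on each realization of $\mathbf P'$, so
$$\Pr\big(Q^*(\mathbf P')>q\big)\le\delta+\delta'+n^2/2M. \tag{1}$$

**Step 2: $\mathbb E\,Q^*(\mathbf P')\ge Q_M$.** This needs care, because equal states share a list in $\mathbf P'$ but have independent children in Algorithm 1.

We describe a randomized policy for $\mathbf P'$, which may depend on the lists. It maintains a weighted particle list, starting from the initial list, and applies an optimal PB-MDP policy to it. After action $a$, it updates the particles as follows.

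1. For each distinct reachable state $s$ of positive total weight $W(s)$, pick one copy $i$ of $s$ with probability $w_i/W(s)$. Give it the list of $(s,a)$ as its children.
2. Give every other particle $M$ fresh children from $\mathcal T$.
3. Reweight using the real observation.

Let $\mathcal G_t$ record the particle lists, actions, and observations up to time $t$, but not the picks. We claim that, averaging over $\mathbf P'$, the true state given $\mathcal G_t$ is distributed as the weighted particle list. This holds at $t=0$. Suppose it holds at time $t$.

The lists for the next layer are fresh. Given the whole past, the new children are therefore independent with the correct kernels, whichever copies were picked. The true next state is a uniformly random child of the picked copy of the true state. Given $\mathcal G_t$, its position is independent of the children and equals $(i,c)$ with probability
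$$W(s_i)\cdot\frac{w_i}{W(s_i)}\cdot\frac1M=\frac{w_i}M.$$
The real observation is emitted by this child. The particles thus move exactly as in Algorithm 1, and Bayes' rule gives the claim at time $t+1$.

The policy's average return is therefore $Q_M$. Since values lie in $[0,1]$, the theorem follows from (1). ∎

The proof never changes $\mathcal Z$ or $R$, so the theorem also covers certifiers that are given these functions in full.

### 5.2 A Universal Particle Algorithm

**Theorem 3 (Universality with the Optimal Exponent).** *Fix $D$, $|A|$ and $0<\varepsilon<1$, and consider POMDPs satisfying (i)–(iv).*

*(a) There is one $\varepsilon$-valid certifier that, given $n$, makes $O(n^{2D})$ queries and has the following property. On every POMDP with $N_\varepsilon\le n$, it outputs $U\in[Q^*,Q^*+6\varepsilon]$ with probability at least $1-\varepsilon$.*

*(b) Let $\varepsilon$ be below an absolute constant. Suppose an algorithm, valid or not, estimates $Q^*$ to within $6\varepsilon$ with probability $2/3$ on every POMDP with $N_\varepsilon\le n$. Then its worst-case number of queries on these POMDPs is $\Omega(n^{2D}/\log n)$.*

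*The implied constants depend only on $D$, $|A|$ and $\varepsilon$.*

*Proof of (a).* Take $M=\lceil n^2/2\varepsilon\rceil$. Run sparse sampling on the branching PB-MDP, treating the draw of the initial list as one more transition. This estimates $Q_M$ to within $\varepsilon$ with probability $1-\varepsilon$, using $O(M^D)$ queries. Output the estimate plus $\varepsilon$.

The certifier is valid because $Q_M\ge Q^*$ on every POMDP. If $N_\varepsilon\le n$, Theorem 2 with $q=Q^*+\varepsilon$ gives
$$Q_M\le Q^*+4\varepsilon, \tag{2}$$
and the accuracy claim follows. ∎

Part (b) is proved in Appendix B. It uses POMDPs whose transitions are each easy to verify but together generate a very large set of trajectories.

Any MDP solver with a value guarantee can replace sparse sampling. As in Lim et al. (2023), value estimates give a policy when an exact belief updater supplies samples of the current belief.

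**Corollary 1 (Closed-Loop Planning).** *Suppose $N_\varepsilon\le n$ for the remaining problem at every realizable belief and action, and that an exact belief updater is available. Then branching particle planning with $O(n^{2D})$ queries per decision is $7D\varepsilon$-optimal.*

*Proof.* At each belief, run the algorithm for every action with failure probability $\varepsilon/|A|$, and choose the action with the largest output. Its expected loss $V^*(b)-Q^*(b,a)$ is at most $6\varepsilon+\varepsilon$. The regret of a policy is the expected sum of these losses over the $D$ decisions. ∎

### 5.3 Characterization of Difficulty

**Theorem 4 (Instance-wise Characterization).** *For $0<\varepsilon<1/5$, there is a constant $c=c(D,|A|,\varepsilon)$ such that every POMDP satisfying (i)–(iv) has*
$$c^{-1}K_{5\varepsilon}^{1/2}\le N_\varepsilon\le c\,K_{\varepsilon/2}^{D/2},\qquad c^{-1}M_{4\varepsilon}^{1/2}\le N_\varepsilon\le c\,M_{\varepsilon/4}^{D/2}.$$
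*If the transitions of $\mathbf P$ are deterministic, both upper bounds hold with exponent $1/2$ in place of $D/2$.*

*Proof.* By (2), $M_{4\varepsilon}\le\lceil N_\varepsilon^2/2\varepsilon\rceil$. By Theorem 1(a), $K_{5\varepsilon}\le\lceil2D^2M_{4\varepsilon}/\varepsilon\rceil$. These give both lower bounds. Appendix C proves the upper bounds in terms of $K_{\varepsilon/2}$, and Theorem 1(a) converts them to bounds in terms of $M_{\varepsilon/4}$. ∎

Consider any family of POMDPs with fixed $D$ and $|A|$, indexed by a size parameter such as the dimension. If one of $N_\varepsilon$, $M_\varepsilon$, $K_\varepsilon$ is bounded over the family for every $\varepsilon$, then so are the other two. The same holds for polynomial growth.

For deterministic dynamics, as in the Light Dark benchmark, the theorem gives a square-root law for the unmodified PB-MDP of Lim et al. (2023).

## 6. Examples

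### 6.1 Bounded Rényi Divergence

The assumption of Lim et al. (2023) says that $L_t(s_{0:t})\le d_\infty^{\max}L_t(\emptyset)$. Averaging gives the same bound for every prefix. With $K=\lceil d_\infty^{\max}\rceil$, nothing is ever disclosed, so $K_\varepsilon\le\lceil d_\infty^{\max}\rceil$. When this number is small, their fixed-size particle sets already suffice and are cheaper than branching.

### 6.2 Intermittent Exact Measurements

Suppose every observation is of one of two kinds. A *fix* determines the current state. A *weak* observation has a likelihood that varies by at most a factor $\lambda$ across the states of its layer.

Take $K=\lceil\lambda^D\rceil$, and let $\tau$ be the time of the last fix, with $\tau=-1$ if there has been none. For $j>\tau$ we have $L_t(s_{0:j})\le\lambda^DL_t(s_{0:\tau})$. By induction, $J_t\le\tau$, and the disclosures are functions of $h_t$ and $s_{0:\tau}$.

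Since the history determines $s_\tau$, the disclosures do not change the belief about the current state. Hence $K_\varepsilon\le\lceil\lambda^D\rceil$, however large $d_\infty^{\max}$ is. If every observation is a fix, then $K_\varepsilon=1$.

### 6.3 Fixed-Size Particle Beliefs Are Not Universal

Let $D=2$, and let $s_0$ be uniform on $m$ points. The next state is $(s_0,x)$ for a fresh fair bit $x$, and the observation is $s_0$. The agent earns one for guessing $x$, so $Q^*=1/2$.

With $K=1$, only $s_0$ is disclosed, and the agent already knows it. Hence $K_\varepsilon=1$, and $M_\varepsilon$ and $N_\varepsilon$ are bounded independently of $m$.

Now take $C$ particles with one child each, as in Lim et al. (2023). With probability at least $1-C/m$, exactly one particle matches the observation, and the planner reads that particle's bit. The average PB-MDP value is thus at least $1-C/m$, so accuracy requires $C=\Omega(m)$. Resampling after the weight update does not help.

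### 6.4 High-Dimensional Observations

Take any fixed POMDP satisfying (i)–(iv). Append a fresh standard Gaussian vector $\xi_t\in\mathbb R^d$ to each state. Append $\xi_t$, plus independent standard Gaussian noise, to each observation. These coordinates are irrelevant, so $Q^*$ is unchanged.

For $1\le j\le t$, the law of large numbers gives
$$\log_2\frac{L_t(s_{0:j})}{L_t(s_{0:j-1})}=\frac d2+o(d)$$
in probability in every open-loop run. For $j=0$, the logarithm is bounded in probability. With $K=\lceil2^{d/5}\rceil$, we therefore have $J_t=t$ for all $t\ge1$ with probability tending to one.

So $Q^{[K]}$ tends to the QMDP value, in which the state is observed after the first action (Littman et al., 1995). Apply Theorems 1(a) and 2 with $M=\lceil2^{0.19d}\rceil$. Any bound $q$ certified with at most $2^{d/11}$ queries satisfies
$$q\ge Q_{\mathrm{MDP}}-\delta-\delta'-o(1).$$
On these instances, every certifier needs exponentially many queries to improve appreciably on QMDP, whether or not it uses particles.

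## 7. Conclusion

For fixed horizon and action set, the branching particle sweep determines, up to a polynomial, how many queries are needed to certify the value of a POMDP. The sweep in turn tracks the value of disclosing the states about which the observations carry much evidence. Precise observations are therefore harmless when they already reveal what matters about a state. They are costly when they identify a sampled state while leaving something important about the real state hidden.

Two questions remain. The first is what replaces $K_\varepsilon$ when transition densities or the simulator's random seeds are available, since the construction in Theorem 2 is then detectable. The second is whether adaptive branching can keep the guarantee of Theorem 3 while using far fewer than $M^D$ particles on typical problems.

## Appendix A. Proof of Theorem 1(b): The Tree Leaks Nothing Else

We use the following inequality of Maurer (2003). For independent nonnegative variables $X_v$ and any $x>0$,
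$$\Pr\Big(\sum_v(\mathbb EX_v-X_v)>\Big(2x\sum_v\mathbb EX_v^2\Big)^{1/2}\Big)\le e^{-x}. \tag{3}$$

**Hybrid problems.** For $-1\le j\le D-1$, define a random problem $\mathbf P_j$. Sample a tree to depth $j$ in advance. The root has $M$ children from $b_0$, and every other internal node has $M$ children from $\mathcal T$ for each action. Through depth $j$, the hidden path moves to a uniformly random child for the chosen action. Afterward it follows the original dynamics.

The agent knows the tree and receives the disclosures of Definition 3, including the identities of disclosed nodes. Let $W_j$ be its optimal value.

We have $W_{-1}=Q^{[K]}$. We also have $Q_M\le\mathbb EW_{D-1}$, because the agent of $\mathbf P_{D-1}$ knows everything that the agent of Lemma 1 knows. We will show that for $0\le j\le D-1$ and $K\le M$,
$$\mathbb E(W_j-W_{j-1})\le D\sqrt{2xK/M}+|A|^De^{-x}. \tag{4}$$
Summing over $j$, with $x=\ln(2D|A|^D/\varepsilon)$ and $M\ge\Gamma K$, gives the theorem.

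**Stopping at disclosure.** Fix $j$ and condition on the tree to depth $j-1$. Use the nonnegative losses $\rho_t-R(s_t,a_t)$ in place of rewards. Let $\sigma$ be the first time with $J_t\ge j$, or $D$ if there is none.

Given $\omega_\sigma$, the undisclosed states follow the original dynamics from the last disclosed state, reweighted by the observations and by consistency with the disclosure rule. This law does not involve the sampled levels. The optimal remaining loss is therefore the same function $g(\omega_\sigma)$ in $\mathbf P_{j-1}$ and $\mathbf P_j$. We set $g=0$ at time $D$.

Stop both problems at $\sigma$, and charge
$$c_t=\rho_t-R(s_t,a_t)+\mathbf 1\{\sigma=t+1\}\,g(\omega_{t+1})$$
at each time $t<\sigma$. The charges are nonnegative and sum to at most one. Before $\sigma$, an information state is a pair $(h_t,u)$, where $u$ is a node of depth $k<j$. The two stopped problems thus have the same policies.

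**Loss densities.** Let $z=(h_t,u,a_t)$, where $u$ has depth $k\le\min(t,j-1)$ and is consistent with the actions of $h_t$. The notation $\int dz$ sums over times, actions, and nodes, and integrates over observations.

Consider the open-loop run with the actions of $z$. Let $F(z)$ be the density, in $o_{1:t}$, of the expected charge $c_t$ on the event that the disclosed node at time $t$ is $u$, in $\mathbf P_{j-1}$. Let $\hat F(z)$ be the same quantity in $\mathbf P_j$.

For a deterministic policy $\pi$, define $\pi(z)\in\{0,1\}$ as follows. Compute the disclosures from $(h_t,u)$ with all maximizations capped at depth $k$. Set $\pi(z)=1$ if $\pi$, given these disclosures, chooses the actions in $z$. When $J_t=k$, the capped and true disclosures agree through time $t$. The losses of $\pi$ in the two problems are therefore $\int\pi F$ and $\int\pi\hat F$, and
$$W_j-W_{j-1}\le\sup_\pi\int\pi\,(F-\hat F). \tag{5}$$

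Put $m(z)=M^{-(k+1)}L_t(u)$. We have
$$\int\pi F\le1,\qquad\int F\le|A|^D,\qquad\int\pi m\le D^2. \tag{6}$$
The first bound holds because the total charge is at most one. The second follows by applying this to uniformly random actions.

For the third, fix $t$ and $k$, and run $\pi$ in $\mathbf P_{j-1}$ with disclosures capped at depth $k$. This controller is non-anticipating, and it depends on the hidden path only through depths at most $k$. So $\pi(z)m(z)$ is the density of the event that it produces $(h_t,a_t)$ while the hidden path passes through $u$. This density integrates to one, and there are at most $D^2$ pairs $(t,k)$.

**Concentration.** If $t<j-1$, then $\hat F(z)=F(z)$. Otherwise,
$$\hat F(z)=\sum_vM^{-(j+1)}f(v),\qquad f(v)=\mathbb E\Big[\prod_{i=1}^t\mathcal Z(o_i\mid a_{i-1},s_i)\,\mathbf 1\{J_t=k\}\,c_t\;\Big|\;\text{path to }v\Big].$$
Here $v$ ranges over the depth-$j$ descendants of $u$ along the actions of $z$. The expectation is over later states and $o_{t+1}$, with $o_{1:t}$ held fixed. The summands are independent and nonnegative, and their sum has mean $F(z)$.

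Suppose $t\ge j$. The event $J_t=k$ requires $L_t(v)\le K^{j-k}L_t(u)$, and $f(v)\le L_t(v)$ always holds. Hence $f(v)\le K^{j-k}L_t(u)$. If $t=j-1$, the same bound follows by applying this argument to the parent of $v$.

Each summand is therefore at most $(K/M)^{j-k}m(z)\le(K/M)\,m(z)$, and their second moments sum to at most $(K/M)\,m(z)F(z)$. By (3), for each $z$,
$$F(z)-\hat F(z)\le\sqrt{2x(K/M)\,m(z)F(z)}$$
except with probability $e^{-x}$.

Let $B$ be the random set of $z$ at which this inequality fails. On $B$ we use $F-\hat F\le F$. By Cauchy–Schwarz and (6), simultaneously for all $\pi$,
$$\int\pi(F-\hat F)\le D\sqrt{2xK/M}+\int_BF.$$
By Fubini's theorem and (6), the last term has mean at most $|A|^De^{-x}$. Together with (5), this proves (4). ∎

## Appendix B. Proof of Theorem 3(b): The Exponent Is Optimal

We use two published results.

- **Identity testing** (Valiant & Valiant, 2017). For a known distribution on $m$ symbols, $O(\sqrt m\,\eta^{-2}\log(1/\beta))$ samples distinguish it from every distribution at total variation distance at least $\eta$, with error probability $\beta$.
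- **Distance estimation** (Valiant & Valiant, 2011). Estimating the total variation distance between two unknown distributions on $k$ symbols, to within a sufficiently small absolute constant and with probability $2/3$, requires $\Omega(k/\log k)$ samples.

**The instances.** Let $S_t=[m]^{t+1}$. The initial state is uniform, and every action appends a uniform digit. Each final state $s$ has labels $\chi(s)\in\{0,1\}$ and $\varphi(s)\in[k]$. All observations are blank except the last, which is $\varphi(s)$. The only reward is one for the final action $\chi(s)$. If $\hat p$ is the empirical distribution of the $m^D$ label pairs, then
$$Q^*=\sum_{o\in[k]}\max_{a\in\{0,1\}}\hat p(a,o).$$

**Each instance is cheap to certify.** In such an instance, $b_0$ and every output distribution of $G$ are known distributions on at most $m$ outcomes. We lump all other outcomes into one extra symbol.

The certifier tests $b_0$ at distance $\eta$. For each open-loop action sequence and each layer, it also samples $O(\eta^{-1}\log(1/\varepsilon))$ states and tests the output of $G$ at each of them. The error probabilities of the individual tests are chosen to sum to at most $\varepsilon/2$. If all tests pass, it outputs the value of the instance plus $\varepsilon$. Otherwise it outputs one.

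Suppose the actual initial belief is $\eta$-far from the expected one, or that in some open-loop run and layer the actual generative model is $\eta$-far with probability above $\eta$. Then some test fails with probability at least $1-\varepsilon$.

In all other cases, a step-by-step coupling shows that each open-loop trajectory law is within $(2D+1)\eta$ of the expected one. Every policy value is then within $|A|^D(2D+1)\eta$ of its expected value, which is at most $\varepsilon$ for small $\eta$.

The certifier is therefore $\varepsilon$-valid, and $N_\varepsilon\le c\sqrt m$ for some $c=c(D,|A|,\varepsilon)$. We take $m=\lfloor(n/c)^2\rfloor$.

**The family is hard.** Let $k=\lfloor\varepsilon^2m^D/200\rfloor$, and let $p_0,p_1$ be unknown distributions on $[k]$. Give each final state independent labels, with $\chi$ a fair bit and $\varphi\sim p_\chi$.

The expected $\ell_1$ distance between $\hat p$ and the law of $(\chi,\varphi)$ is at most $\sqrt{2k/m^D}\le\varepsilon/10$. With probability at least $0.9$, therefore,
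$$\Big|Q^*-\frac{1+\mathrm{TV}(p_0,p_1)}2\Big|\le\varepsilon.$$

Every query involves the labels of at most one final state. Labels can thus be drawn on demand, using at most one sample per query. The assumed algorithm then estimates $\mathrm{TV}(p_0,p_1)$ to within $14\varepsilon$ with probability at least $2/3-0.1>1/2$. The median of a constant number of runs raises this probability to $2/3$. The algorithm consequently needs $\Omega(k/\log k)=\Omega(n^{2D}/\log n)$ queries. ∎

## Appendix C. Proof of Theorem 4 (Continued): Square-Root Certificates

The certifier tests whether the Bellman equations of the disclosure POMDP hold for the simulator it is given. It uses a kernel U-statistic of the kind familiar from two-sample testing (Gretton et al., 2012).

**Lemma 2 (Mean-Zero Test).** *Let $\lambda$ be a known probability density and $\Lambda\ge1$. Let $f$ be a known function with $|f(x,o)|\le\Lambda\lambda(o)$ and $\int|f(x,o)|\,do\le1$ for all $x$. For a random $x$, put $\Delta=\int|\mathbb Ef(x,o)|\,do$. For any $\eta,\beta\in(0,1)$, there is a test using $O_{\eta,\beta}(\sqrt\Lambda)$ independent samples of $x$ that, with probability at least $1-\beta$:*

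- *accepts if $\Delta=0$ and $\mathbb E|f(x,\cdot)|\le\lambda$;*
- *rejects if $\Delta\ge\eta$.*

*Proof.* In $L^2$, define $\phi=f(x,\cdot)/\sqrt\lambda$ and $\psi=|\phi|$. Put $\theta=\|\mathbb E\phi\|^2$ and $\zeta=\|\mathbb E\psi\|^2$. Cauchy–Schwarz gives $\Delta^2\le\theta$.

For independent copies, $|\langle\phi,\phi'\rangle|\le\langle\psi,\psi'\rangle\le\Lambda$. Both inner products therefore have second moment at most $\Lambda\zeta$.

Take $n\ge r\sqrt\Lambda$ samples, where $r\ge2$. Let $\hat\theta$ and $\hat\zeta$ be the averages of these inner products over distinct pairs. They are unbiased for $\theta$ and $\zeta$. The variance formula for U-statistics gives
$$\operatorname{Var}\hat\theta\le\frac4n\,\mathbb E\langle\phi,\mathbb E\phi\rangle^2+\frac4{n^2}\,\mathbb E\langle\phi,\phi'\rangle^2.$$
The operator norm of $\mathbb E[\phi\otimes\phi]$ is at most its Hilbert–Schmidt norm, which is $(\mathbb E\langle\phi,\phi'\rangle^2)^{1/2}$. The same holds for $\psi$. Hence
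$$\operatorname{Var}\hat\theta\le\frac{4\theta\sqrt\zeta}r+\frac{4\zeta}{r^2},\qquad\operatorname{Var}\hat\zeta\le\frac{4\zeta^{3/2}}r+\frac{4\zeta}{r^2}.$$

Accept if $\hat\zeta\le2$ and $\hat\theta\le\eta^2/2$. For $r$ large in terms of $\eta$ and $\beta$, Chebyshev's inequality gives each of the following with probability at least $1-\beta$.

- Under the acceptance hypothesis, $\theta=0$ and $\zeta\le1$, so both conditions hold.
- If $\zeta\ge3$, the first condition fails.
- If $\zeta<3$ and $\Delta\ge\eta$, the second condition fails. ∎

Let $K=K_\varepsilon$. Set $\Lambda=K$ if $\mathbf P$ has deterministic transitions, and $\Lambda=K^D$ otherwise. We prove that $N_{2\varepsilon}=O(\sqrt\Lambda)$. Replacing $\varepsilon$ by $\varepsilon/2$ then gives the upper bounds of Theorem 4.

Let $\mathbf P'$ be the unknown POMDP behind the oracle, and let $\eta$ be small in terms of $D$, $|A|$ and $\varepsilon$. The certifier outputs $Q^{[K]}+\varepsilon$ if both of the following tests pass, and outputs one otherwise.

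**Test 1: Rewards and observations.** For each open-loop action sequence, run $O(\eta^{-1}\log(1/\varepsilon))$ rollouts. Check that every sampled reward, and the density of every sampled observation, equals its value in $\mathbf P$. In the deterministic case, also check every transition.

Let $\mathbf P''$ have the initial belief and transitions of $\mathbf P'$, and the rewards and observation model of $\mathbf P$. In the deterministic case, give it the transitions of $\mathbf P$ as well. The certifier can sample state paths of $\mathbf P''$.

Restricted to trajectories with no mismatch, each open-loop law of $\mathbf P'$ is dominated by that of $\mathbf P''$. If every open-loop mismatch probability is at most $\eta$, it follows that
$$Q^*(\mathbf P')\le Q^*(\mathbf P'')+|A|^D\eta. \tag{7}$$
Otherwise Test 1 rejects with probability at least $1-\varepsilon$.

**Test 2: Bellman residuals.** Let $q(\omega,a)$ and $v(\omega)=\max_aq(\omega,a)$ be the optimal value functions of the disclosure POMDP of $\mathbf P$. Set them to zero at information states where the conditional law is undefined, and set $v=0$ at time $D$. Define
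$$Y_t=R(s_t,a_t)+v(\omega_{t+1})-q(\omega_t,a_t)\in[-1,1].$$
Since $q\le v$, telescoping shows that every trajectory satisfies
$$\sum_tR(s_t,a_t)\le Q^{[K]}+\sum_tY_t. \tag{8}$$

Fix a time $t$, a depth $-1\le k\le t$, and actions $a_{0:t}$. Let $x$ be the open-loop state path through time $\min(t+1,D-1)$. Write $u=s_{0:k}$ and $o=o_{1:t}$. Define
$$f(x,o)=L_t(s_{0:t})\,\mathbf 1\{J_t=k\}\,\bar Y_t,\qquad\lambda(o)=L_t(u),$$
where $\bar Y_t$ is $Y_t$ averaged over $o_{t+1}$ under $\mathcal Z$.

We have $\int|f|\,do\le1$. On the event $J_t=k$, Definition 3 gives $L_t(s_{0:t})\le K^{t-k}L_t(u)$. In the deterministic case, $L_t(s_{0:t})=L_t(s_{0:j})$ for all $j\ge0$, so the ratio is at most $K$. In both cases $|f|\le\Lambda\lambda$ on paths of $\mathbf P''$.

Let $\Delta(u)=\int|\mathbb E[f(x,o)\mid u]|\,do\le 1$, with the expectation taken in $\mathbf P''$. A history-dependent policy multiplies $f$ by a function of $o$ with values in $[0,1]$. Taking expectations in (8) therefore gives
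$$Q^*(\mathbf P'')\le Q^{[K]}+\sum_{t,k,a_{0:t}}\mathbb E\,\Delta(u). \tag{9}$$

For each triple $(t,k,a_{0:t})$, sample $O(\eta^{-1}\log(1/\varepsilon))$ prefixes $u$. Apply Lemma 2 to independent continuations of each prefix. Choose $\beta$ so that the total error probability of these tests is at most $\varepsilon/2$. The two tests together use $O(\sqrt\Lambda)$ queries.

**Validity.** If $\Pr(\Delta(u)\ge\eta)>\eta$ for some triple, Test 2 rejects with probability at least $1-\varepsilon$. Otherwise every term of the sum in (9) is at most $2\eta$. If (7) also holds, then
$$Q^*(\mathbf P')\le Q^{[K]}+\big(1+2D(D+1)\big)|A|^D\eta\le Q^{[K]}+\varepsilon$$
for small $\eta$. The certifier is therefore $\varepsilon$-valid.

**Accuracy on $\mathbf P$.** Test 1 always passes. The Bellman equation gives $\mathbb E[Y_t\mid\omega_t,a_t]=0$, so $\Delta(u)=0$ almost surely. Moreover,
$$\mathbb E\big[|f(x,o)|\,\big|\,u\big]\le\mathbb E\big[L_t(s_{0:t})\,\big|\,u\big]=\lambda(o).$$
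Test 2 thus passes with probability at least $1-\varepsilon$, and the output is $Q^{[K]}+\varepsilon\le Q^*+2\varepsilon$. ∎
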